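\documentclass[conference, 9pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\def\X{\mathbf{X}}
\def\W{\mathbf{W}}
\def\K{\mathbf{K}}
\def\dual{\widetilde{\bm{\lambda}}}
\def\E{\mathbb{E}}
\def\TT{\mathcal{T}}
\def\DD{\mathcal{D}}
\def\VV{\mathcal{V}}
\def\Rmm{R_{\rm MM}}
\def\Rall{R_{\rm all}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\begin{document}

\title{The Price of Majorization: Tight Rates for the Two-timescale Compressed Primal-dual Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to absolute constants, the best worst-case rate that the two-timescale compressed primal-dual (TiCoPD) algorithm can reach with constant parameters and contractive compressors. Let $\delta\le 1/2$ be the compression quality and $\chi$ the condition number of the graph. For smooth, strongly convex local objectives with condition number $\kappa$, the number of iterations per digit of accuracy is $\Theta(\kappa+(\kappa^{2/3}\chi^{2/3}+\kappa^{3/4}\chi^{1/2})/\delta)$ if the parameters obey the majorization-minimization rule from which TiCoPD was derived. If the weight of the majorization term is free in $[0,1]$, it is $\Theta(\kappa+(\kappa^{1/2}\chi^{1/2}+\kappa^{2/3}\chi^{1/3})/\delta)$, and weight zero attains this. The upper bounds hold on every connected graph. The lower bounds hold on explicit graphs, where a compressor can drive the primal-dual recursion into resonance. For smooth non-convex objectives, we improve the original ${\cal O}(\delta^{-3}/T)$ guarantee to ${\cal O}(\chi/(\delta T))$. On every connected graph, this order is optimal among the tunings that converge on all instances.
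\end{abstract}

\section{Introduction}
Suppose that $n\ge2$ agents occupy the nodes of a connected undirected graph ${\cal G}$, and that agent $i$ holds a smooth function $f_i:\mathbb{R}^d\to\mathbb{R}$. The agents wish to solve
\begin{equation}\label{eq:problem}\textstyle
\min_{x\in\mathbb{R}^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x)
\end{equation}
while sending only compressed messages to their neighbors. Three numbers govern the difficulty of this task: the quality $\delta$ of the compressor, the condition number $\chi$ of the graph Laplacian and, for strongly convex $f_i$, their condition number $\kappa$.

A standard device, used in CHOCO-SGD \cite{choco}, is to compress the difference between an iterate and a publicly known surrogate. With exact gradients and non-convex objectives, BEER \cite{beer} attains the stationarity rate ${\cal O}(\chi^3/(\delta T))$. The recent CED-EF \cite{cedef} attains ${\cal O}(\chi^2/(\delta T))$, the best bound we know for a single-loop method with arbitrary contractive compressors. For strongly convex objectives, COLD \cite{cold} needs ${\cal O}(\kappa+\chi/\delta^2)$ iterations per digit with unbiased compressors, and its analysis admits biased ones only when the error is small. Without compression, the optimal number of rounds per digit is of order $\sqrt{\kappa\chi}$ \cite{scaman}. With compression, averaging can be done in ${\cal O}(\sqrt\chi\log\chi/\delta)$ rounds per digit \cite{ascent}, using the inner loop of repeated compressions from \cite{huang}. Tight analyses of particular error feedback methods are available for one agent or a central server \cite{tight1,tight2}.

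Liu, Yau and Wai \cite{ticopd} derived the TiCoPD algorithm by applying majorization-minimization (MM) to an augmented Lagrangian. The derivation leaves a distinctive term in the update, which pulls each iterate towards its own surrogate. Their step size is of order $\delta^3$, so their stationarity bound scales as $\delta^{-3}/T$, and they ask for a better dependence on $\delta$. The extended version \cite{ticopd2} uses another majorizer, has no such term, and allows a step size of order $\delta^2$. These results do not say how far the rates can be improved, or whether the MM term is helpful.

This paper settles both questions for constant parameters and worst-case contractive compressors. Our contributions are:
\begin{itemize}[leftmargin=*]
\item For smooth strongly convex objectives, we find the exact order in $(\kappa,\chi,\delta)$ of the best linear rate of TiCoPD, with and without the MM rule. The rule costs a polynomial factor. For example, with $\kappa=1$ and $\delta\le1/2$ on a ring whose length is a multiple of four, the best MM tuning takes $\Theta(\chi^{2/3}/\delta)$ iterations per digit, while ${\cal O}(\chi^{1/2}/\delta)$ suffice once the term is deleted.
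\item We construct two families of quadratic problems on which a linear compressor sustains an oscillation unless the dual step is small. They give the exponents $2/3$ and $3/4$, and a single Lyapunov function shows that these exponents are sharp.
\item For smooth non-convex objectives, we prove the rate ${\cal O}(\chi/(\delta T))$ without a bounded heterogeneity assumption. We also show, on every graph, that no tuning which always converges has a better order.
\end{itemize}
The lower bounds concern TiCoPD over the whole class of compressors allowed in \cite{ticopd}. They are not claims about other algorithms or about one particular quantizer.

\section{Problem Statement}\label{sec:problem}
This section recalls the algorithm and defines the quantity to be bounded. Let $\rho_1$ and $\rho_2$ be the largest and the smallest positive eigenvalue of the Laplacian ${\bf L}_{\cal G}$. Set $\chi=\rho_1/\rho_2$ and
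\[
\W=\rho_1^{-1}{\bf L}_{\cal G}\otimes{\bf I}_d,\qquad \K=({\bf I}_n-{\bf 1}{\bf 1}^\top/n)\otimes{\bf I}_d ,
\]
so that $\K/\chi\preceq\W\preceq\K$. Fix $\delta\in(0,1)$ and write $\sigma=1-\delta$. Agent $i$ has a compressor $Q_i$, possibly using fresh randomness at each call, with
\begin{equation}\label{eq:contract}
\E\|Q_i(v)-v\|^2\le\sigma^2\|v\|^2\qquad\forall\, v\in\mathbb{R}^d .
\end{equation}
As in \cite{ticopd}, where each agent has its own sample space, the $Q_i$ need not be identical. Let $Q$ apply them blockwise. TiCoPD is the recursion
\begin{align}
\X^{t+1}&=\beta\X^t+(1-\beta)\hat\X^t-\alpha\big(\nabla{\bf f}(\X^t)+\dual^t+\theta\rho_1\W\hat\X^t\big),\notag\\
\dual^{t+1}&=\dual^t+\eta\rho_1\W\hat\X^t,\label{eq:alg}\\
\hat\X^{t+1}&=\hat\X^t+Q(\X^{t+1}-\hat\X^t),\notag
\end{align}
where $\nabla{\bf f}(\X)$ stacks the gradients $\nabla f_i(\X_i)$. An initialization is any $(\X^0,\hat\X^0,\dual^0)$ with $\sum_i\dual_i^0=0$.

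A \emph{tuning} is a choice of constants $\alpha,\eta>0$, $\theta\ge0$ and $\beta\in[0,1]$. It is an \emph{MM tuning} if $1-\beta=\alpha\theta M$ for a valid majorization constant $M\ge\rho_1$. The derivation in \cite{ticopd} takes $M=\rho_1$, and the update in \cite{ticopd2} has $\beta=1$. We shall use the scaled parameters
\[
a=\alpha\theta\rho_1,\quad b=\alpha\eta\rho_1,\quad p=1-\beta,\quad J=1+\sigma p/\delta .
\]
MM tunings satisfy $p\ge a$. Put $F(\X)=\alpha\sum_if_i(\X_i)$, $w^t=\alpha\dual^t$, $e^t=\X^t-\hat\X^t$ and $s^t=\X^{t+1}-\X^t$. Then \eqref{eq:alg} becomes
\begin{equation}\label{eq:scaled}
\begin{aligned}
s^t&=-\nabla F(\X^t)-w^t-a\W\hat\X^t-pe^t,\\
w^{t+1}&=w^t+b\W\hat\X^t,\\
e^{t+1}&=e^t+s^t-Q(e^t+s^t).
\end{aligned}
\end{equation}
Thus the MM term is $-pe^t$.

For $L$-smooth and $\mu$-strongly convex $f_i$, let $\kappa=L/\mu$, $h=\alpha L$ and $c=\alpha\mu$, and let $\X^\star$ stack $n$ copies of the minimizer of \eqref{eq:problem}. Given $({\cal G},L,\mu,\delta)$, the \emph{time constant} $\TT$ of a tuning is the infimum of all $T>1$ such that
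\[
\E\|\X^t-\X^\star\|^2={\cal O}\big((1-1/T)^{2t}\big)\quad\text{as }t\to\infty
\]
for every dimension, all such $f_i$, all compressors satisfying \eqref{eq:contract} and every initialization. If there is no such $T$, then $\TT=\infty$. Up to a constant factor, $\TT$ is the worst-case number of iterations per digit. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

\section{Proposed Worst-case Instances}\label{sec:instances}
Our lower bounds come from trajectories that are exact geometric sequences. We first give a criterion for such a trajectory to exist, and then describe the two families to which it is applied.

\vspace{.1cm}
\noindent{\bf Modes.} Identify $\mathbb{R}^{2N}$ with $\mathbb{C}^N$. Take $\alpha f_i(v)=\frac12v^*H_iv$ with real diagonal $H_i$, and let $H={\rm diag}(H_1,\dots,H_n)$. A \emph{mode} is a triple $q\in\mathbb{C}\setminus\{0\}$, $x\in\mathbb{C}^{nN}\setminus\{0\}$, $e\in\mathbb{C}^{nN}$ such that
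\begin{align}
&(q+H)x+pe+(a+b/q)\W(x-e)=0,\label{eq:mode}\\
&|1+q|\,\|e_i\|\le\sigma\|e_i+qx_i\|\quad\text{for every agent }i.\label{eq:real}
\end{align}

\begin{lemma}\label{lem:mode}
For every mode there are linear compressors satisfying \eqref{eq:contract} and an initialization for which $\X^t=(1+q)^tx$. In particular, if $c{\bf I}\preceq H\preceq h{\bf I}$, then $\TT\ge1/|q|$, and $\TT=\infty$ when $|1+q|\ge1$.
\end{lemma}
\begin{proof}
By \eqref{eq:real}, some linear map $R_i$ of rank at most one and norm at most $\sigma$ sends $e_i+qx_i$ to $(1+q)e_i$. Let $Q_i={\bf I}-R_i$. The sequence $(\X^t,e^t,w^t)=(1+q)^t\big(x,\,e,\,(b/q)\W(x-e)\big)$ satisfies \eqref{eq:scaled}, and the blocks of $w^0$ sum to zero. Finally, $|1+q|\ge1-|q|$.
\end{proof}

\noindent{\bf Uniform Instances.} Take $N=1$ and $H=\gamma{\bf I}$. Let $x=x_0\phi$ and $e=e_0\phi$, where $\phi$ is an eigenvector of $\W$ with eigenvalue $\lambda$. With $m=\lambda(a+b/q)$, the conditions for a mode become
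\begin{equation}\label{eq:uniform}
(q+\gamma+m)x_0=(m-p)e_0,\quad |1+q||e_0|\le\sigma|e_0+qx_0| .
\end{equation}
All agents can use the same $R_i$, a scaled rotation of the plane.

The following picture motivates the proofs. For $\gamma=c$, the component along $\phi$ is an oscillator with frequency about $\sqrt{b\lambda}$ and damping about $c+a\lambda$. For small $\delta$, the error $e$ can be about $1/\delta$ times the velocity, and the compressor has some control over its phase. The network passes this error on with a factor $\lambda$, but the MM term has no such factor. When $p\lesssim\delta$, it can therefore cancel the damping once $p\sqrt{b\lambda}/\delta\gg c+a\lambda$. The most exposed eigenvalue is $\lambda\approx c/a$, which may lie well inside the spectrum.

\vspace{.1cm}
\noindent{\bf Pinned Instances.} For $j\ge1$ and a power of two $N_0$, let ${\cal H}_{j,N_0}$ be the Cartesian product of $j+1$ complete graphs of orders
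\[
N_0,\ N_0,\ 2N_0,\ 4N_0,\ \dots,\ 2^{j-1}N_0 .
\]
Its Laplacian eigenvalues are the subset sums of these orders, so $\chi=2^j$. For each $\lambda\in\{1/\chi,2/\chi,\dots,1/2\}$ there is a factor such that $\W$ acts as $\lambda({\bf I}-\text{mean})$ on vectors that depend only on that factor.

Split the vertices of this factor into $N$ equal classes, where $N$ is a power of two with $2\le N\le N_0$. Each agent inherits the class of its vertex in the factor. An agent of class $l$ receives the $N\times N$ diagonal matrix $H_i$ with $h$ in position $l$ and $c$ elsewhere. In every coordinate, a fraction $1/N$ of the agents is then held near zero by high curvature, and the others oscillate around them. Since \eqref{eq:contract} controls only a norm, the motion of an agent in its $N-1$ flat coordinates permits a large error in its one stiff coordinate.

\begin{remark}
Building a rank-one perturbation at a single frequency is the classical proof of necessity in the small gain theorem \cite{zdg}; see \cite{lrp} for robust control methods in optimization. What is specific here is the choice of instances and the fact that they are extremal.
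\end{remark}

\section{Convergence analysis}\label{sec:analysis}
This section states matching upper and lower bounds. The compressors satisfy \eqref{eq:contract} throughout, and the proofs are given in the appendices.

\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, and $f^\star:=\inf f>-\infty$.
\end{assumption}
\begin{assumption}\label{as:sc}
Each $f_i$ is $\mu$-strongly convex.
\end{assumption}
\noindent The second assumption is needed only for the first theorem. Define
\begin{align*}
\Rmm&=\kappa+\frac{(\kappa\chi)^{1/2}+(\sigma\kappa\chi)^{2/3}+\sigma\kappa^{3/4}\chi^{1/2}}{\delta},\\
\Rall&=\kappa+\frac{(\kappa\chi)^{1/2}+(\sigma\kappa)^{2/3}\chi^{1/3}}{\delta}.
\end{align*}

\begin{theorem}\label{th:sc}
Under Assumptions \ref{as:smooth} and \ref{as:sc}, the following hold for all $\kappa\ge1$ and $\delta\in(0,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
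\item On every connected graph, some MM tuning with $M=\rho_1$ has $\TT\lesssim\Rmm$, and some tuning with $\beta=1$ has $\TT\lesssim\Rall$.
\item On ${\cal H}_{j,N_0}$ with $N_0\ge\kappa\chi$, every MM tuning has $\TT\gtrsim\Rmm$, and every tuning has $\TT\gtrsim\Rall$.
\item On a ring whose length is a multiple of four, every MM tuning has $\TT\gtrsim\Rmm$, provided that $\kappa\le\chi^2$.
\end{enumerate}
\end{theorem}

As $\sigma\to0$, both rates tend to $\kappa+\sqrt{\kappa\chi}$, so the other exponents are caused by compression. We draw three consequences for $\delta\le1/2$.

First, let $\kappa\le\chi$. Then $\Rall\asymp\sqrt{\kappa\chi}/\delta$, while $\Rmm\asymp(\kappa\chi)^{2/3}/\delta$. Deleting the MM term thus gives the optimal uncompressed rate \cite{scaman} slowed by a factor $1/\delta$, with one message per iteration. For averaging, where $\kappa=1$, this avoids the factor $\log\chi$ in \cite{ascent}.

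Second, the two-timescale design of \cite{ticopd} replaces an inner loop of surrogate updates by a single update. Under the MM rule, this is not free. Running $\lceil\delta^{-1}\log(2\kappa\chi)\rceil$ surrogate updates per iteration amounts to using one compressor with $\sigma\le1/(2\kappa\chi)$. By part (a), this takes ${\cal O}(\sqrt{\kappa\chi}\log(2\kappa\chi)/\delta)$ rounds per digit when $\kappa\le\chi$. On the graphs of (b) and (c), the single update is slower by a factor of order at least $(\kappa\chi)^{1/6}/\log(2\kappa\chi)$.

Third, for bounded $\chi$ the two rates are $\kappa+\kappa^{3/4}/\delta$ and $\kappa+\kappa^{2/3}/\delta$. Hence any contractive compressor with $\delta\gtrsim\kappa^{-1/4}$, respectively $\delta\gtrsim\kappa^{-1/3}$, preserves the order $\kappa$ of gradient descent, and both thresholds are sharp. A related decoupling of $\kappa$ from the cost of communication is known for local training with unbiased compressors \cite{locodl}.

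We now turn to the non-convex setting of \cite{ticopd}. With $\bar\X^t=\frac1n\sum_i\X_i^t$, we measure stationarity and consensus together by
\[
S_t=\|\nabla f(\bar\X^t)\|^2+\tfrac{L^2}{n}\|\K\X^t\|^2 .
\]
The \emph{standard start} at $x^0$ is $\X^0=\hat\X^0={\bf 1}\otimes x^0$ and $\dual^0=0$. For this start, let $D_0=f(x^0)-f^\star$ and $\zeta_0^2=\frac1n\sum_i\|\nabla f_i(x^0)-\nabla f(x^0)\|^2$. Call a tuning \emph{convergent} if $\E S_t\to0$ for all objectives satisfying Assumption \ref{as:smooth}, all compressors and all initializations.

\begin{theorem}\label{th:nc}
Fix any connected graph, $L>0$ and $\delta\in(0,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For a sufficiently small absolute constant $\varepsilon>0$, every tuning with $a=\varepsilon\delta$, $h=\varepsilon a/\chi$, $b=ah$ and $0\le p\le a$ is convergent. Under Assumption \ref{as:smooth} and from the standard start, it satisfies
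\[
\frac1T\sum_{t=0}^{T-1}\E S_t\lesssim\frac{\chi\,(LD_0+\zeta_0^2)}{\delta T}\qquad\forall\,T\ge1 .
\]
\item For every convergent tuning and every $T\ge\chi/\delta$, there are objectives satisfying Assumption \ref{as:smooth}, a deterministic compressor and a standard start with $\zeta_0=0$ and $D_0>0$ such that
\[
\frac1T\sum_{t=0}^{T-1}\|\nabla f(\bar\X^t)\|^2\ge\frac{\chi LD_0}{5\delta T}.
\]
\end{enumerate}
\end{theorem}

The choice $p=a$ in (a) is the algorithm of \cite{ticopd} without modification, so the exponent asked for there is $\delta^{-1}$. For the randomized quantizer with $s\le\sqrt d$ levels we have $\delta\asymp s/\sqrt d$, and the factor $d^{3/2}s^{-3}$ of \cite{ticopd} becomes $d^{1/2}s^{-1}$. For fixed $L$, $D_0$ and $\zeta_0$, the bound also improves on \cite{cedef} by a factor $\chi$.

\section{Conclusions}
We have found the worst-case order of TiCoPD under its best constant tuning. The term produced by majorization leaves the optimal non-convex order $\chi/(\delta T)$ unchanged, but it slows linear convergence by a polynomial factor. Our hard instances use linear compressors, so particular quantizers or sparsifiers may behave better. Proving this would require more than \eqref{eq:contract}. Time-varying parameters and damped surrogate updates are also outside our lower bounds.

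\appendices
\section{Upper Bounds}
As in \cite{proxpda}, we use the augmented Lagrangian as a potential. A primal-dual cross term, as in \cite{quli,ticopd}, then supplies the decay of the dual variable. We omit the index $t$, write $\Delta Y=\E[Y^{t+1}\mid\text{past}]-Y^t$, and assume $0\le p\le a$. Let
\[
\Phi=F(\X)+\ip{w}{\X}+\tfrac a2\|\X\|_\W^2 .
\]
As a function of $\X$, this is $(h+a)$-smooth, and by \eqref{eq:scaled} its gradient is $-s+(a\W-p)e$. Since $\|a\W-p{\bf I}\|\le a$,
\begin{equation}\label{eq:phi}
\Delta\Phi\le-\big(1-\tfrac{h+a}2\big)\|s\|^2+a\|e\|\|s\|+b\ip{\W\hat\X}{\hat\X+e+s}.
\end{equation}
From \eqref{eq:contract} and $\|e+s\|^2\le\|e\|^2/\sigma+\|s\|^2/\delta$ we get
\begin{equation}\label{eq:err}
\Delta\|e\|^2\le-\delta\|e\|^2+(\sigma^2/\delta)\|s\|^2 .
\end{equation}

\subsection{Proof of Theorem \ref{th:sc}(a)}
\noindent{\bf Parameters.} Let $\varepsilon$ be a small absolute constant and $\Gamma=\delta/\sigma\ge\delta$. Given $c$, and hence $h=\kappa c$, set
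\[
b=\chi hc,\qquad\tau=\varepsilon^{-2}\max\{1/\delta,\ h/\Gamma^2\},\qquad a=2\tau b .
\]
We shall prove $\TT\lesssim1/c$ whenever
\begin{equation}\label{eq:cond}
h\le\varepsilon^2,\quad a\le\varepsilon^2\delta,\quad\tau c\le1,\quad p^2\le\varepsilon^2c\tau\Gamma^2 .
\end{equation}
The first three conditions hold if $\kappa c$, $\kappa\chi c^2/\delta^2$ and $\sigma^2\kappa^2\chi c^3/\delta^3$ are small enough in terms of $\varepsilon$. For $p=0$ the fourth is void, so we may take $c\asymp1/\Rall$. For $p=a$ it reads $4\tau b^2\le\varepsilon^2c\Gamma^2$, which holds if $\sigma^2\kappa^2\chi^2c^3/\delta^3$ and $\sigma^4\kappa^3\chi^2c^4/\delta^4$ are small enough. As $\Rall\le\Rmm$, we may then take $c\asymp1/\Rmm$.

\vspace{.1cm}
\noindent{\bf Lyapunov Function.} Put $x=\X-\X^\star$, $z=x-e$, $u=w+\nabla F(\X^\star)$ and $g=\nabla F(\X)-\nabla F(\X^\star)$. Then $\K u=u$ and
\[
s=-g-u-a\W z-pe,\qquad u^{t+1}=u+b\W z .
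\]
Write $\|v\|_\dagger^2=\ip{v}{\W^\dagger v}$, $U=\|x\|^2+\|u\|_\dagger^2/b$ and $\Psi=\ip{u}{\W^\dagger x}$. Define
\begin{align*}
\VV&=U+\tau\big(\Phi-F(\X^\star)\big)+\frac{\tau\Gamma^2}{2\delta}\|e\|^2+\frac{\varepsilon c}{b}\Psi,\\
\DD&=\ip{x}{g}+a\|z\|_\W^2+\tau\|s\|^2+\tau\Gamma^2\|e\|^2 .
\end{align*}
Strong convexity and cocoercivity give $\|x\|^2\le\DD/c$ and $\|g\|^2\le h\DD$.

\vspace{.1cm}
\noindent{\bf Descent.} With $y=u+a\W z=-s-g-pe$, we have
\begin{align*}
\Delta\|x\|^2&=-2\ip{x}{g+y+pe}+\|s\|^2,\\
\Delta\|u\|_\dagger^2/b&=2\ip{y}{z}-(2a-b)\|z\|_\W^2 .
\end{align*}
Adding these and using $x-z=e$ gives
\[
\Delta U=-2\ip xg-(2a-b)\|z\|_\W^2+\|s\|^2+2\ip{s+g+pe-px}{e}.
\]
Combine this with \eqref{eq:phi}, \eqref{eq:err} and $\tau b=a/2$. The increment of the first three terms of $\VV$ is at most $-\DD/2$ plus
\begin{align*}
&b\|z\|_\W^2+\big(1+\tau\tfrac{h+a}2\big)\|s\|^2+\tfrac a2\|z\|_\W(\|e\|+\|s\|)\\
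&+(2+\tau a)\|s\|\|e\|+2\|g\|\|e\|+2p\|e\|^2+2p\|x\|\|e\| .
\end{align*}
Bound each norm by $\DD$. This remainder is then $\lesssim\DD$ times
\begin{align*}
&\frac1\tau+h+a+\sqrt{\frac{a}{\tau\Gamma^2}}+\sqrt{\frac a\tau}+\frac1{\tau\Gamma}+\frac a\Gamma\\
&\qquad+\sqrt{\frac{h}{\tau\Gamma^2}}+\frac{a}{\tau\Gamma^2}+\frac{p}{\sqrt{c\tau\Gamma^2}} .
\end{align*}
Every summand is at most $\varepsilon$, by \eqref{eq:cond} and the definition of $\tau$. Next,
\begin{align*}
\Delta\Psi&=\ip{u}{\W^\dagger s}+b\ip{\K z}{x+s}\\
&\le-\tfrac12\|u\|_\dagger^2+\tfrac32\big(\chi\|g\|^2+\chi p^2\|e\|^2+a^2\|z\|_\W^2\big)\\
&\quad+b(\|x\|+\|e\|)(\|x\|+\|s\|).
\end{align*}
We have $c\chi/b=1/h$, $p^2\le h\tau\Gamma^2$, $ca/b\le2$ and $c\le\min\{\tau,\tau\Gamma^2\}$. Therefore $(c/b)\Delta\Psi\le-\frac{c}{2b}\|u\|_\dagger^2+10\DD$. For small $\varepsilon$ we conclude that
\begin{equation}\label{eq:descent}
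\Delta\VV\le-\tfrac14\DD-\tfrac{\varepsilon c}{2b}\|u\|_\dagger^2 .
\end{equation}

\noindent{\bf Comparison.} Since $\ip{w}{\X^\star}=0$,
\[
\Phi-F(\X^\star)=B_F+\ip ux+\tfrac a2\|x\|_\W^2 ,
\]
where $B_F=F(\X)-F(\X^\star)-\ip{\nabla F(\X^\star)}{x}$ lies in $[0,\ip xg]$. Also,
\[
\tau|\ip ux|\le\tfrac{\tau a}2\|x\|_\W^2+\tfrac1{4b}\|u\|_\dagger^2,\qquad\tfrac cb|\Psi|\le\tfrac12U,
\]
the latter because $c^2\chi\le b$. Hence $\VV\ge U/2$ and
\[
\VV\lesssim U+\tau\ip xg+\tau a(\|z\|_\W^2+\|e\|^2)+\tau\Gamma^2\|e\|^2/\delta .
\]
As $c/\delta\le\tau c\le1$ and $a\le\tau\Gamma^2$, this gives $c\VV\lesssim\DD+(c/b)\|u\|_\dagger^2$. By \eqref{eq:descent}, there is an absolute constant $\varepsilon'>0$ with
\[
\E\|\X^t-\X^\star\|^2\le2\,\E\VV^t\le2(1-\varepsilon'c)^t\,\VV^0 .
\]
Thus $\TT\lesssim1/c$.\hfill$\square$

\subsection{Proof of Theorem \ref{th:nc}(a)}
Let $v=\K(\nabla F(\X)+w)$, and now set
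\[
\VV=\Phi+\tfrac{4\chi}a\|v\|^2+\tfrac\delta2\|e\|^2,\qquad\DD=\|s\|^2+\delta^2\|e\|^2 .
\]
By \eqref{eq:scaled}, $a\W\hat\X=-v-\K(s+pe)$, so $\|a\W\hat\X\|\le\|v\|+2\sqrt\DD$. Using $b=\varepsilon a^2/\chi$ and $\|\hat\X\|_\W^2\le\chi\|\W\hat\X\|^2$, we obtain
\begin{align*}
b\ip{\W\hat\X}{\hat\X+e+s}&\le\varepsilon(\|v\|+2\sqrt\DD)(\|v\|+4\sqrt\DD)\\
&\le2\varepsilon\|v\|^2+17\varepsilon\DD .
\end{align*}
Since $b=ah$,
\[
v^{t+1}=(1-h)v+h\K\Big(\frac{\nabla F(\X+s)-\nabla F(\X)}h-s-pe\Big).
\]
The bracket has norm at most $3\sqrt\DD$. Convexity of the squared norm gives $\frac{4\chi}a\Delta\|v\|^2\le-4\varepsilon\|v\|^2+36\varepsilon\DD$. Together with \eqref{eq:phi} and \eqref{eq:err}, this yields, for small $\varepsilon$,
\begin{equation}\label{eq:ncdescent}
\Delta\VV\le-\DD/4-2\varepsilon\|v\|^2 .
\end{equation}
Smoothness, $\K w=w$ and $h\le a/(2\chi)$ imply
\[
\Phi\ge\alpha nf(\bar\X)+\ip{v}{\K\X}+\tfrac{a}{4\chi}\|\K\X\|^2\ge\alpha nf^\star-\tfrac\chi a\|v\|^2 ,
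\]
so $\VV\ge\alpha nf^\star$. Averaging the first line of \eqref{eq:scaled} over the agents gives
\[
\alpha\sqrt n\,\|\nabla f(\bar\X)\|\le\|s\|+a\|e\|+h\|\K\X\| .
\]
Moreover, $h\|\K\X\|\le h\|e\|+\varepsilon\|a\W\hat\X\|$. Hence $\alpha^2nS_t\lesssim\DD+\varepsilon\|v\|^2$. Summing \eqref{eq:ncdescent} gives $\sum_{t\ge0}\E S_t\lesssim(\VV^0-\alpha nf^\star)/(\alpha^2n)$, which is finite for every initialization. At the standard start the right side equals $D_0/\alpha+4\chi\zeta_0^2/a\lesssim\chi(LD_0+\zeta_0^2)/\delta$.\hfill$\square$

\section{Necessary Conditions for Stability}
Put $k=\sigma^2/(1-\sigma^2)$. We shall use $\delta\le1-\sigma^2\le2\delta$ and $k\le\sigma/\delta\le2k+\frac12$. If $|1+q|=1$, then $q+\bar q=-|q|^2$, and so for real $A,Y$,
\begin{equation}\label{eq:circle}
|A-Yq|^2=A^2+Y(Y+A)|q|^2 .
\end{equation}

\begin{lemma}\label{lem:uniform}
Let $\lambda>0$ be an eigenvalue of $\W$ and let $\gamma\ge0$. Suppose that \eqref{eq:uniform} has no solution with $q\ne0$, $x_0\ne0$ and $|1+q|\ge1$. Set $B=b\lambda$, $C=\gamma+a\lambda$ and $P=p-a\lambda$. Then:
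\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $B<C<4$;
\item $(a-b/2)\lambda<2\delta J$;
\item if $C\le3$, then $B<4\delta C$;
\item if $P\ge0$, then $\sigma^2P^2B\le4\delta^2JC^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Taking $e_0=0$ shows that both roots of $q^2+Cq+B$ satisfy $|1+q|<1$. The product $1-C+B$ of the two values of $1+q$ is thus below one, and the polynomial is positive at $q=-2$. So $B<C<2+B/2$, which gives (i).

Now let $|1+q|=1$ with $q\ne0$, and take $x_0=m-p$ and $e_0=q+\gamma+m$. The equation in \eqref{eq:uniform} holds, and $e_0\ne0$ by the previous paragraph. Therefore
\begin{equation}\label{eq:strict}
|e_0|>\sigma|e_0+qx_0| ,
\end{equation}
by hypothesis if $x_0\neq0$ and trivially otherwise. Define $y$ by $|q|^2=B/(1+y)$. Then $B/q=-(1+y)q-B$, whence
\[
e_0=C-B-yq,\qquad e_0+qx_0=C-(y+P)q .
\]

For $q=-2$, \eqref{eq:strict} implies $2-C+B/2>\sigma(2-C-B/2-2P)$. This rearranges to $(1+\sigma)(a-b/2)\lambda<\delta(2-\gamma)+2\sigma p\le2\delta J$, and (ii) follows.

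Since $B<4$, every $y\ge0$ arises from some $q$. For $y=0$, \eqref{eq:circle} and \eqref{eq:strict} give
\[
(C-B)^2>\sigma^2\big(C^2+P(P+C)B\big)\ge\sigma^2C^2(1-B/4).
\]
If $C\le3$, then $C-B>\sigma C(1-B/4)\ge\sigma C-3B/4$, which is (iii).

For (iv), take $y=kP$, so that $\sigma^2(y+P)=y$. By (i), \eqref{eq:circle} and \eqref{eq:strict},
\[
C^2+y(y+C)|q|^2>\sigma^2C^2+y(y+P+C)|q|^2 .
\]
Thus $(1-\sigma^2)C^2>kP^2B/(1+kP)\ge kP^2B/J$.
\end{proof}

\begin{lemma}\label{lem:pinned}
Suppose that $\TT<\infty$ on ${\cal H}_{j,N_0}$, and that $a\le14\delta J$ and $b\le12\delta a$. For the parameters $\lambda,N$ of any pinned instance,
\[
\sigma\Big(p\sqrt{\frac{\lambda b}{NJ}}+\frac{\lambda b}{\sqrt N}\Big)\lesssim\delta\Lambda,\quad\text{where }\Lambda=c+\frac{\lambda a}N+\frac{\lambda bJ}h .
\]
\end{lemma}
\begin{proof}
Let $J'=1+pk\in[J/2,J]$ and $\omega=\sqrt{\lambda b/(NJ')}$. Since $\sigma p\le\delta J$ and $b\lesssim\delta^2J$, the left side is always $\lesssim\delta J\omega$. We may therefore assume $\Lambda\le\varepsilon J\omega$ for a small absolute constant $\varepsilon$. The three terms of $\Lambda$ then give
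\begin{equation}\label{eq:small}
c\le\varepsilon J\omega,\qquad a\omega\le2\varepsilon b,\qquad\lambda b/\omega\le\varepsilon h .
\end{equation}
In particular $\omega\le24\varepsilon\delta$, so $\omega\le1$ and $k\omega\le1$. Choose $q$ with $|1+q|=1$ and $|q|=\omega$, and put
\begin{gather*}
m=\lambda(a+b/q),\quad D=1-kq,\quad Y=J'q+c,\\
Z=J'q+h,\quad\psi=(1-1/N)mD/Z .
\end{gather*}
By \eqref{eq:circle}, $|A+A'q|\asymp A+A'\omega$ for all $A,A'\ge0$. As $Z+pD=q+h+p$, we get $|Z+pD|\gtrsim|Z|\gtrsim h$. By \eqref{eq:small},
\[
|m|\asymp\lambda b/\omega,\quad|Y|\lesssim J\omega,\quad|\psi|\lesssim\lambda b/(\omega h)\le\varepsilon .
\]

We look for a mode in which the entries of $(x_i,e_i)$ are $(1,\,kq+y_0)$ in each flat coordinate of agent $i$, and $(x_1,\,kqx_1+y_1)$ in its stiff coordinate. Here $x_1,y_0,y_1$ are complex numbers common to all agents. The flat entry of $x-e$ minus the stiff entry is $\xi=D-y_0-Dx_1+y_1$, and \eqref{eq:mode} becomes
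\[
Y+py_0+m\xi/N=0,\qquad Zx_1+py_1-(1-1/N)m\xi=0 .
\]
Given the first equation, the second says $Zx_1=-py_1-(N-1)(Y+py_0)$. Eliminating $x_1$ leaves the single equation $A_0y_0+A_1y_1=-A_2$, where
\begin{gather*}
A_0=p(1+\psi)-\frac mN,\qquad A_1=\frac mN\cdot\frac{Z+pD}Z,\\
A_2=Y+mD/N+\psi Y .
\end{gather*}
Completing the square shows that \eqref{eq:real} is equivalent to
\[
\|e_i-kqx_i\|\le\frac{\sigma\omega}{1-\sigma^2}\|x_i\| .
\]
As $\|x_i\|^2\ge N-1$, this holds if $|y_0|^2+|y_1|^2/(N-1)\le(\sigma\omega/2\delta)^2$. The minimum of the left side subject to the equation is $|A_2|^2/(|A_0|^2+(N-1)|A_1|^2)$. By Lemma \ref{lem:mode} no such mode exists, and so
\[
|A_2|>\frac{\sigma\omega}{2\delta}\sqrt{|A_0|^2+(N-1)|A_1|^2}\gtrsim\frac\sigma\delta\Big(p\omega+\frac{\lambda b}{\sqrt N}\Big).
\]
The last step uses $|A_1|\gtrsim|m|/N$ and $|A_0|+|m|/N\ge p/2$.

It remains to bound $A_2$. The choice of $\omega$ gives $J'q+\lambda b/(Nq)=J'(q+\bar q)=-\lambda b/N$. Hence
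\[
A_2=c+\tfrac\lambda N\big(aD-(k+1)b\big)+\psi Y .
\]
Since $(k+1)b\le b/\delta\le12a$ and $|\psi Y|\lesssim\lambda bJ/h$, we have $|A_2|\lesssim\Lambda$.
\end{proof}

\section{Lower Bounds}
\subsection{Proof of Theorem \ref{th:sc}(b) and (c)}
On the ring, the eigenvalues of $\W$ are $\sin^2(\pi l/n)$. On both graphs, then, the spectrum contains $1/2$, and consecutive positive eigenvalues differ by a factor of at most four. Assume $\TT<\infty$, so that Lemma \ref{lem:uniform} applies with $\gamma=c$.

\vspace{.1cm}
\noindent{\bf Slow Modes.} We use \eqref{eq:uniform} three times.

With $\lambda=0$, $\gamma=h$ and $e_0=0$, we get $q=-h$. So $h<2$.

With $\lambda=0$, $\gamma=c$, $x_0=1$ and $e_0=\sigma q/(q+\delta)$, we get a mode whenever $q\,(1+\sigma p/(q+\delta))=-c$. For $p>0$ this equation has a root in $(-\delta,0)$, and that root satisfies $|q|\le c/J$. For $p=0$, take $e_0=0$ and $q=-c$ instead.

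With $\lambda=1/\chi$, $\gamma=h$ and $e_0=0$, the two roots $q$ have product $b/\chi$ and a sum of modulus at least $h$. So one of them has $|q|\le2b/(\chi h)$.

Let $r$ and $\bar r$ be the smaller and the larger of $c/J$ and $b/(\chi h)$. Lemma \ref{lem:mode} gives
\begin{equation}\label{eq:slow}
\TT\ge\frac\kappa2,\qquad\TT\ge\frac1{2r},\qquad\text{and}\quad b=\kappa\chi J\,r\bar r .
\end{equation}

\noindent{\bf Reduction.} Lemma \ref{lem:uniform}(i) at $\lambda=1$ gives $c+a<4$. As $c<2$, we have $c+a/2<3$. Part (iii) at $\lambda=1/2$ now gives $b<8\delta(c+a/2)<24\delta$, and part (ii) at $\lambda=1$ gives $a<14\delta J$.

If $a\le c$, then $\TT\ge\chi h/(2b)\gtrsim\kappa\chi/\delta$. If $a\ge\kappa\chi c$, then $\TT\ge J/c\gtrsim\kappa\chi/\delta$. Both cases are finished, because $\Rall\le\Rmm\lesssim\kappa\chi/\delta$. We may thus assume
\begin{equation}\label{eq:range}
c<a<\kappa\chi c,\qquad a\le14\delta J,\qquad b\le12\delta a .
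\end{equation}
In particular $b\lesssim\delta^2J$, and \eqref{eq:slow} yields $\TT\gtrsim\sqrt{\kappa\chi}/\delta$.

\vspace{.1cm}
\noindent{\bf All Tunings on ${\cal H}_{j,N_0}$.} Let $\ell=c+bJ/h\le2\chi J\bar r$. We claim that
\begin{equation}\label{eq:A}
\sigma^2b^2\lesssim\delta^2a\ell\lesssim\delta^2a\chi J\bar r .
\end{equation}
If $a\le2\ell$, this follows from $b\le12\delta a$. Otherwise, choose a power of two $N$ with $N\le a/\ell<2N$. Then $2\le N\le\kappa\chi\le N_0$. Lemma \ref{lem:pinned} at $\lambda=1/2$ has $\Lambda\lesssim\ell$ and gives $\sigma b/\sqrt N\lesssim\delta\ell$, which proves the claim.

Insert $a\lesssim\delta J$ and \eqref{eq:slow} into \eqref{eq:A}. We get $\sigma^2\kappa^2\chi\,r^2\bar r\lesssim\delta^3$. Hence $\TT\gtrsim(\sigma\kappa)^{2/3}\chi^{1/3}/\delta$, and so $\TT\gtrsim\Rall$.

\vspace{.1cm}
\noindent{\bf MM Tunings on ${\cal H}_{j,N_0}$.} Since $p\ge a$, Lemma \ref{lem:uniform}(iv) gives
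\begin{equation}\label{eq:res}
\sigma^2a^2b\lambda\le16\,\delta^2J(c+a\lambda)^2
\end{equation}
for every positive eigenvalue $\lambda\le1/2$. Let $\nu=(c+bJ/(\chi h))/a\le2J\bar r/a$. We claim that
\begin{equation}\label{eq:B}
\sigma^2b\lesssim\delta^2J\nu\lesssim\delta^2J^2\bar r/a .
\end{equation}
There are three cases.
\begin{itemize}[leftmargin=*]
\item If $\nu\ge1/2$, use $b\lesssim\delta^2J$.
\item If $1/(2\chi)\le\nu<1/2$, use \eqref{eq:res} at an eigenvalue $\lambda\le1/2$ with $\lambda\asymp\nu$, noting that $c\le a\nu$.
\item If $\nu<1/(2\chi)$, choose a power of two $N$ with $N\le1/(\chi\nu)<2N$. Then $2\le N\le\kappa$. Lemma \ref{lem:pinned} at $\lambda=1/\chi$ has $\lambda/N\asymp\nu$ and $\Lambda\lesssim a\nu$. It gives $\sigma a\sqrt{\nu b/J}\lesssim\delta a\nu$, as required.
\end{itemize}
From \eqref{eq:B} and $b\le12\delta a$ we get $\sigma^2b^2\lesssim\delta^3J^2\bar r$. Multiplying \eqref{eq:A} and \eqref{eq:B} gives $\sigma^4b^3\lesssim\delta^4\chi J^3\bar r^2$. By \eqref{eq:slow}, these become
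\[
\sigma^2\kappa^2\chi^2\,r^2\bar r\lesssim\delta^3,\qquad\sigma^4\kappa^3\chi^2\,r^3\bar r\lesssim\delta^4 .
\]
As $\bar r\ge r\ge1/(2\TT)$, they supply the last two terms of $\Rmm$. This proves (b).

\vspace{.1cm}
\noindent{\bf MM Tunings on the Ring.} For $\kappa\le\chi^2$ we have $\sigma\kappa^{3/4}\chi^{1/2}\le(\sigma\kappa\chi)^{2/3}$. It thus remains to show $\TT\gtrsim(\sigma\kappa\chi)^{2/3}/\delta$. The first two cases of \eqref{eq:B} use no pinned instance, and they give this bound as above.

In the third case $c\le a/\chi$, so \eqref{eq:res} at $\lambda=1/\chi$ gives $\sigma^2b\lesssim\delta^2J/\chi$. By \eqref{eq:slow}, $\TT\gtrsim\sigma\chi\sqrt\kappa/\delta$. If $\sigma\ge1/2$, this suffices because $\chi\sqrt\kappa\ge(\kappa\chi)^{2/3}$. If $\sigma<1/2$, then $\delta>1/2$, and combining with $\TT\ge\kappa/2$ gives $\TT\gtrsim(\sigma\chi\sqrt\kappa)^{2/3}\kappa^{1/3}=(\sigma\kappa\chi)^{2/3}$. This proves (c).\hfill$\square$

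\subsection{Proof of Theorem \ref{th:nc}(b)}
A uniform mode with $\lambda>0$ and $|1+q|\ge1$ keeps the consensus error away from zero. Taking $f_i=0$, we may therefore apply Lemma \ref{lem:uniform} with $\gamma=0$ and $\lambda=1$. It gives $b<a<4$ and $a-b<2\delta J$.

Suppose that $h\ge(a-b)/\chi$. Take $\gamma=-(a-b)/\chi$, $\lambda=1/\chi$ and $e_0=0$ in \eqref{eq:uniform}. Then $1+q$ is a root of $z^2-(2-b/\chi)z+1$, so $|1+q|=1$. Scale this mode so that every agent stays in the unit disk. Let $\varphi$ be an even function whose derivative is $-v$ on $[0,1]$, $v-2$ on $[1,2]$ and zero on $[2,\infty)$. The objectives $f_i(v)=(|\gamma|/\alpha)(\varphi(v_1)+\varphi(v_2))$ satisfy Assumption \ref{as:smooth}, and along the trajectory they have the same gradients as the quadratic. The consensus error is then a positive constant, contradicting convergence. Hence
\begin{equation}\label{eq:h}
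h<2\delta J/\chi .
\end{equation}

Now let $d=1$ and $Q_i(v)=\delta v$. Give every agent the Huber function, equal to $Lv^2/2$ for $|v|\le1/L$ and to $|v|-1/(2L)$ otherwise. Use the standard start at $x^0=1/L+\alpha(T+1/\delta)/J$. The agents remain identical. While their gradient equals one, \eqref{eq:scaled} reads $s^t=-\alpha-pe^t$ and $e^{t+1}=\sigma(\beta e^t-\alpha)$ for each agent, with $e^0=0$. Since $1-\sigma\beta=\delta J$,
\[
-s^t=\alpha\big(J^{-1}+(1-J^{-1})(\sigma\beta)^t\big).
\]
The distance covered in $T$ steps is at most $\alpha(T+1/\delta)/J$, so the gradient equals one for all $t<T$. Finally, by \eqref{eq:h} and $T\ge\chi/\delta$,
\[
LD_0=\frac12+\frac hJ\Big(T+\frac1\delta\Big)\le\frac12+\frac{2\delta T}\chi+\frac2\chi\le\frac{5\delta T}\chi .
\]
This is the stated bound.\hfill$\square$

\end{document}
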